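\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{result}[theorem]{Result}
\newtheorem{example}{Example}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}

\begin{document}

\title{On Completely Mixed Stochastic Games with Arbitrary Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite undiscounted zero-sum stochastic game is completely mixed if both players have stationary optimal strategies and all of these use every action. Das, Parthasarathy and Ravindran proved that if such a game has a single controller, then its $\beta$-discounted games are completely mixed for $\beta$ close to $1$. We obtain this conclusion for every completely mixed game whose sets of stationary optimal strategies are closed, whatever its transitions. For completely mixed games we show that closedness is equivalent to uniqueness. It is automatic under additive transitions (in particular under switching control, which was left open), when the value does not depend on the state, and when in each state some player has at most two actions. The number two is sharp: there is a completely mixed $3\times3$ absorbing game none of whose discounted games is completely mixed. We determine all possible sizes of a state in a completely mixed game. For square payoff matrices we also prove the conclusion from a one-sided hypothesis: one player has a nonempty closed set of stationary optimal strategies, all of them completely mixed.
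\end{abstract}

\section{Introduction}

Shapley \cite{shapley} proved that finite discounted zero-sum stochastic games have a value and stationary optimal strategies. The undiscounted games of Gillette \cite{gillette} also have a value (Mertens and Neyman \cite{mn}), but the Big Match \cite{bf} shows that optimal strategies may fail to exist. Stationary optimal strategies do exist under a single controller (Parthasarathy and Raghavan \cite{pr}), under switching control (Filar \cite{filar81}), and more generally under additive transitions (Flesch, Thuijsman and Vrieze \cite{ftv07}).

Completely mixed matrix games go back to Kaplansky \cite{kap}, who showed that they are square and have unique optimal strategies. Filar \cite{filar85} established analogous properties for undiscounted single controller games; see also \cite{fr}. Dubey, Neogy and Ghorui \cite{dng} extended Filar's results to switching control. We claim no novelty for such properties of the undiscounted game in these two classes. Babu, Krishnamurthy and Parthasarathy \cite{bkp} gave conditions for complete mixing in several classes, among them discounted switching control games with symmetric payoff matrices. The closest work to ours is that of Das, Parthasarathy and Ravindran \cite{dpr}. Their main theorem says that if an undiscounted single controller game $\Gamma$ is completely mixed, then so are the discounted games $\Gamma_\beta$ for $\beta$ close to $1$. They ask whether this theorem, and its consequence for symmetric payoff matrices, hold under switching control. They also ask whether, under a single controller, complete mixing for player 1 forces $\Gamma$ to be completely mixed.

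In this paper the transitions are arbitrary. Our main result, Theorem \ref{main}, gives three equivalent conditions on a completely mixed game under which $\Gamma_\beta$ is completely mixed for $\beta$ close to $1$, with optimal strategies that are analytic at $\beta=1$. Theorem \ref{classes} shows that these conditions hold automatically in several large classes. Together with Corollary \ref{symmetric}, it solves the switching control problem of \cite{dpr}. Some condition is needed. A state of a completely mixed game can have size $m\times n$ exactly when $m=n=1$ or $\max(m,n)\le 2\min(m,n)-2$, and for every such size other than $1\times1$ and $2\times2$ we give a counterexample (Theorem \ref{sharp}). Section \ref{onesided} assumes complete mixing for one player only. Theorem \ref{limit} applies even if the opponent has no optimal strategy. Theorem \ref{cmone} answers the last question of \cite{dpr} affirmatively for all additive transitions, under the necessary assumption that the payoff matrices are square. We end with an open problem.

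\section{Definitions and preliminaries}

We write $\one$ for a vector of ones, $J$ for a matrix of ones and $e_j$ for the $j$th unit vector. Inequalities between vectors or matrices are entrywise. A vector is \emph{positive} if all its entries are positive.

\begin{definition}[Stochastic game]
A game has a finite set $S$ of states. In state $s$, player 1 (the maximizer) chooses a row $i\le m_s$ and player 2 (the minimizer) chooses a column $j\le n_s$. Player 2 pays $r(s,i,j)$, and the next state is $t$ with probability $q(t|s,i,j)$. The payoff matrix is $R(s)=(r(s,i,j))$. The \emph{size} of $s$ is $m_s\times n_s$, and a state of size $1\times1$ is \emph{trivial}.
\end{definition}

\begin{definition}[Stationary strategies and payoffs]
A stationary strategy $f$ of player 1 assigns to each state $s$ a probability vector $f(s)$ on the rows. A stationary strategy $g$ of player 2 does the same for the columns. A pair $(f,g)$ induces a transition matrix $Q(f,g)$ and a reward vector $r(f,g)$. Let $Q^*(f,g)$ be the Ces\`aro limit of the powers of $Q(f,g)$. The payoffs in the discounted game $\Gamma_\beta$, $0\le\beta<1$, and in the undiscounted game $\Gamma$ are
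\[
I_\beta(f,g)=[I-\beta Q(f,g)]^{-1}r(f,g),\qquad \Phi(f,g)=Q^*(f,g)r(f,g).
\]
\end{definition}

All strategies below are stationary. We write $f[s{:}x]$ for the strategy obtained from $f$ on replacing $f(s)$ by $x$.

\begin{definition}[Value and optimal strategies]
Let $v_\beta\in\R^S$ be the value of $\Gamma_\beta$. The limit $v=\lim_{\beta\uparrow1}(1-\beta)v_\beta$ exists \cite{bk} and is the value of $\Gamma$ \cite{mn}. The sets of optimal strategies in $\Gamma$ are
\[
O_1=\{f:\Phi(f,g)\ge v\text{ for all }g\},\qquad O_2=\{g:\Phi(f,g)\le v\text{ for all }f\}.
\]
Optimal strategies in $\Gamma_\beta$ are defined in the same way from $I_\beta$ and $v_\beta$.
\end{definition}

\begin{definition}[Completely mixed game]
A strategy is \emph{completely mixed} if it is positive in every state. A game (matrix, discounted or undiscounted) is \emph{CM-I} if player 1 has optimal strategies and all of them are completely mixed. It is \emph{completely mixed} if this holds for both players.
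\end{definition}

\begin{definition}[Additive transitions]
A state $s$ is \emph{additive} if $q(t|s,i,j)=q_1(t|s,i)+q_2(t|s,j)$ for all $t,i,j$, where $q_1,q_2\ge0$. It is \emph{controlled by one player} if $q_1$ or $q_2$ can be taken to be zero at $s$. A game has \emph{switching control} if every state is controlled by one player, and a \emph{single controller} if this player is the same in all states.
\end{definition}

\begin{definition}[Closed classes and recurrent pairs]
Write $s\to t$ if $q(t|s,i,j)>0$ for some $i,j$. A \emph{closed class} is a minimal nonempty set of states that no arrow leaves. States outside the closed classes are \emph{transient}. For completely mixed $f$ and $g$, the closed classes are the recurrent classes of $Q(f,g)$; under other strategies a transient state may be recurrent. Given $f$, a pair $(s,j)$ is \emph{$f$-recurrent} if there is a $g$ with $g_j(s)>0$ such that $s$ is recurrent for $Q(f,g)$.
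\end{definition}

\begin{definition}[Auxiliary games]
For $h\in\R^S$, define the $m_s\times n_s$ matrices
\[
D_s(h)=\Big(\sum_t q(t|s,i,j)h(t)-h(s)\Big)_{ij},\qquad M_s=D_s(v),\qquad A_s(h)=R(s)-v(s)J+D_s(h).
\]
Define $T:\R^S\to\R^S$ by $Th(s)=h(s)+\val A_s(h)$, where $\val$ denotes the value of a matrix game.
\end{definition}

Thus $M_s$ records the expected one-step change of the value. The map $T$ is continuous and order preserving, and $T(h+c\one)=Th+c\one$. Every statement about player 1 has a \emph{mirror image} for player 2, with rows and columns interchanged and payoff inequalities reversed. We use three known results.

\begin{result}[Kaplansky \cite{kap}]\label{rkap}
Let $A$ be a matrix game.
\begin{enumerate}
\item[(a)] If one player has a positive optimal strategy, then each optimal strategy of the opponent yields exactly $\val A$ against every pure action.
\item[(b)] If $A$ is square and CM-I, then it is completely mixed.
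\item[(c)] If $A$ is completely mixed, then it is square, say of order $n$, and $\sigma=\one\tr(\adj A)\one\ne0$. Its value is $\det A/\sigma$, and its only optimal strategies are $x\tr=\one\tr\adj A/\sigma$ and $y=(\adj A)\one/\sigma$. In particular, $\rank A=n-1$ if $\val A=0$.
\end{enumerate}
\end{result}

For matrix games, limits of optimal strategies are optimal in the limit game. So the completely mixed matrices form an open set. By (c), the value and the optimal strategies are analytic on this set. Differentiating $Ay=(\val A)\one$ and multiplying by $x\tr$ gives
\begin{equation}\label{deriv}
d\val A=x\tr(dA)\,y.
\end{equation}

\begin{result}[Shapley \cite{shapley}]\label{rshap}
Let $0<\beta<1$ and $\mu=(1-\beta)/\beta$. Then $u_\beta=\beta v_\beta$ is the only solution $u$ of
\begin{equation}\label{shap}
\val[R(s)+D_s(u)]=\mu u(s)\qquad(s\in S).
\end{equation}
For $0\le\beta<1$, the Shapley matrix $R_\beta(s)=R(s)+D_s(u_\beta)+u_\beta(s)J$ has value $v_\beta(s)$. A strategy is optimal in $\Gamma_\beta$ if and only if, in each state $s$, it is optimal in $R_\beta(s)$.
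\end{result}

The matrices $A_s(u_\beta)$ and $R_\beta(s)$ differ by a constant. As $\beta\uparrow1$,
\begin{equation}\label{lim}
\val A_s(u_\beta)=(1-\beta)v_\beta(s)-v(s)\to0,\qquad \mu A_s(u_\beta)\to M_s.
\end{equation}
In particular $\val M_s=0$ for every $s$.

\begin{result}[Blackwell \cite{blackwell}, Hordijk and Kallenberg \cite{hk}]\label{rmdp}
Consider a finite Markov decision process with costs $c(s,j)$ and transitions $p(t|s,j)$. Its minimal average cost vector $\gamma$ is attained by a stationary policy, and is the limit of $(1-\beta)$ times the minimal discounted cost. There is a vector $h$ such that, for all $s$ and $j$,
\[
\gamma(s)\le\sum_t p(t|s,j)\gamma(t),\qquad \gamma(s)+h(s)\le c(s,j)+\sum_t p(t|s,j)h(t).
\]
\end{result}

If player 1 fixes $f$, then player 2 faces such a process, with minimal discounted cost at most $v_\beta$. Hence $\gamma\le v$, with equality exactly when $f\in O_1$. With the mirror image, this shows that $O_1\times O_2$ is the set of stationary saddle points of $\Phi$. So our notion of an optimal pair agrees with that of \cite{dpr}.

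\section{Completely mixed games}\label{twosided}

Four lemmas lead to the main theorem. The first is a standard optimality test. Working with mixed actions that are optimal in $M_s$ is a familiar device; see for instance \cite{ftv98}.

\begin{lemma}\label{test}
Let $f$ be a strategy of player 1 in an arbitrary game.
\begin{enumerate}
\item[(a)] If $f\in O_1$, then $f(s)\tr M_s\ge0$ for all $s$, and there is an $h$ with $f(s)\tr A_s(h)\ge0$ for all $s$. We call $h$ a \emph{certificate} for $f$.
\item[(b)] Suppose $f(s)\tr M_s\ge0$ for all $s$. If there is an $h$ with $f(s)\tr A_s(h)e_j\ge0$ for all $f$-recurrent pairs $(s,j)$, then $f\in O_1$.
\item[(c)] Suppose $f(s)\tr M_s\ge0$ for all $s$. If $(s,j)$ is $f$-recurrent and $f_i(s)>0$, then $M_s(i,j)=0$.
\item[(d)] Let $s$ be transient and let $s\to s_1\to\dots\to s_k$, where $k\geq1$ and $s_1,\dots,s_{k-1}$ are trivial. Suppose $q(s_1|s,i,j)>0$, $f_i(s)>0$, and $(s,j)$ is $f$-recurrent. Then $s_k$ is transient and belongs to an $f$-recurrent pair.
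\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Result \ref{rmdp} with $\gamma=v$.

For (b) and (c), take any $g$ and put $Q=Q(f,g)$. Then $Qv\ge v$. Hence $Q^*v\ge v$, and $v$ is constant on each recurrent class of $Q$. The latter proves (c). In (b), the vector $r(f,g)-v+(Q-I)h$ is nonnegative at all recurrent states. Multiplying by $Q^*$ gives $\Phi(f,g)\ge Q^*v\ge v$.

In (d), let $g$ witness that $(s,j)$ is $f$-recurrent. The whole path lies in the recurrent class of $s$ under $Q(f,g)$. So $s_k$ is recurrent for this chain, and $s$ can be reached from $s_k$. Since $s$ lies in no closed class, neither does $s_k$.
\end{proof}

The second lemma is Kaplansky's argument of moving along a line until a coordinate vanishes.

\begin{lemma}\label{count}
Let $L\subset\R^m$ be a subspace of dimension $d\ge2$, and let $a_1,\dots,a_k\in\R^m$ with $0\le k<d$. If some probability vector $x\in L$ satisfies $x\tr a_l\ge0$ for all $l$, then so does some probability vector in $L$ that has a zero coordinate.
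\end{lemma}

\begin{proof}
The equations $z\tr\one=0$ and $z\tr a_l=0$ $(l<k)$ number at most $d-1$, so they have a solution $z\in L\setminus\{0\}$. If $k\ge1$, choose its sign so that $z\tr a_k\ge0$. Take $x+tz$ with $t\ge0$ as large as nonnegativity allows.
\end{proof}

In the rest of this section, whenever $\Gamma$ is completely mixed, we fix $f^0\in O_1$, $g^0\in O_2$ and a certificate $h^0$ for $f^0$.

\begin{lemma}\label{bias}
Let $\Gamma$ be completely mixed. Then $f^0(s)\tr M_s=0$ and $M_sg^0(s)=0$ for all $s$. The optimal strategies of the matrix game $M_s$ are the probability vectors in $\ker M_s\tr$ and in $\ker M_s$. The value $v$ is constant on each closed class. Finally, there is an $h\in\R^S$ with $\val A_s(h)=0$ for all $s$.
\end{lemma}

\begin{proof}
By Lemma \ref{test}(a) and its mirror image, the positive vectors $f^0(s)$ and $g^0(s)$ are optimal in $M_s$. Result \ref{rkap}(a) gives the first two assertions. In particular $Q(f^0,g^0)v=v$, which gives the third.

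We have $Th^0\ge h^0$, and a certificate $h^1$ for $g^0$ satisfies $Th^1\le h^1$. After adding a constant to $h^1$, we may assume $h^0\le h^1$. The sequence $T^kh^0$ is then nondecreasing and bounded above by $h^1$. Its limit $h$ satisfies $Th=h$.
\end{proof}

\begin{lemma}\label{structure}
Let $\Gamma$ be completely mixed, and suppose that each $M_s$ is either the zero matrix or a completely mixed matrix game. Put $N=\{s:M_s=0\}$, and take $h$ from Lemma \ref{bias}. Then:
\begin{enumerate}
\item[(a)] $A_s(h)$ is completely mixed for all $s\in N$, and $N$ contains the closed classes;
\item[(b)] every transient state in $N$ is trivial;
\item[(c)] $O_1=\{f^0\}$ and $O_2=\{g^0\}$, and $f^0(s),g^0(s)$ are optimal in $A_s(h)$ for all $s\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The closed classes lie in $N$ by Lemma \ref{bias}. If $s\notin N$, then $M_s$ is a nonzero completely mixed game of value zero. So it has order at least two and no zero row or column. Lemma \ref{test}(c) now gives the following fact, and its mirror image.
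\begin{quote}
$(*)$ If $f$ agrees with $f^0$ outside $N$, then $f(s)\tr M_s=0$ for all $s$, and every $f$-recurrent pair has its state in $N$.
\end{quote}
For $s\in N$, choose any optimal strategies $f(s),g(s)$ of $A_s(h)$. Outside $N$, put $f=f^0$ and $g=g^0$. By $(*)$ and Lemma \ref{test}(b), $f\in O_1$ and $g\in O_2$. So every such choice is positive. This proves (a), and shows that $f$ and $g$ are uniquely determined. We keep this notation.

(b) Suppose $N$ contains nontrivial transient states. Let $W$ be the union of $S\setminus N$ and the closed classes. Take a shortest path $s\to s_1\to\dots\to s_k$ from the set of nontrivial transient states of $N$ to $W$. Then $s_1,\dots,s_{k-1}$ are trivial. Fix $i,j$ with $q(s_1|s,i,j)>0$.

The matrix $A=A_s(h)$ has order $n\ge2$ and rank $n-1$, with $f(s)\tr A=0$ and $Ag(s)=0$. Its row space is the orthogonal complement of the positive vector $g(s)$. Hence there is an $x\in\R^n$ with
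\[
(x\tr A)_l>0\quad\text{for all }l\ne j.
\]
This $x$ is not a multiple of $f(s)$. Adding a multiple of $f(s)$ and rescaling, we make $x$ a probability vector with a zero coordinate. In the same way we find a probability vector $y$ with a zero coordinate and
\[
(Ay)_l<0\quad\text{for all }l\ne i.
\]
If $y_j=0$ then $x\tr Ay>0$, and if $x_i=0$ then $x\tr Ay<0$. So $x_i>0$ or $y_j>0$. The two cases are mirror images, and we assume $x_i>0$.

Put $f'=f[s{:}x]$. The pair $(s,j)$ is not $f'$-recurrent: otherwise Lemma \ref{test}(d) and $(*)$ would make $s_k$ a transient state of $N$, whereas $s_k\in W$. Therefore $f'(t)\tr A_t(h)e_l\ge0$ for every $f'$-recurrent pair $(t,l)$. By Lemma \ref{test}(b), $f'$ is optimal. But it is not completely mixed, a contradiction.

(c) Let $f'\in O_1$ have certificate $h'$. For $s\notin N$, the vector $f'(s)$ is optimal in the completely mixed game $M_s$, so $f'(s)=f(s)$. In the transient states of $N$ there is nothing to prove, by (b). On a closed class $C$,
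\[
f'(s)\tr A_s(h')g(s)\ge0=f'(s)\tr A_s(h)g(s),
\]
that is, $Q(f',g)(h'-h)\ge h'-h$ on $C$. Both $f'$ and $g$ are completely mixed, so this chain is irreducible on $C$, and $h'-h$ is constant there. Thus $f'(s)$ is optimal in $A_s(h')=A_s(h)$, and $f'(s)=f(s)$ by (a). Hence $O_1=\{f\}$. Likewise $O_2=\{g\}$.
\end{proof}

\begin{theorem}\label{main}
Let $\Gamma$ be a completely mixed finite undiscounted zero-sum stochastic game with arbitrary transitions. The following are equivalent.
\begin{enumerate}
\item[(i)] The sets $O_1$ and $O_2$ are closed.
\item[(ii)] Each player has exactly one stationary optimal strategy.
\item[(iii)] Each $M_s$ is either the zero matrix or a completely mixed matrix game.
\end{enumerate}
If they hold, there is a $\beta_0<1$ such that $\Gamma_\beta$ is completely mixed for all $\beta\in(\beta_0,1)$. Moreover, its optimal strategies $f_\beta,g_\beta$ and its normalized value $(1-\beta)v_\beta$ extend analytically to a neighbourhood of $\beta=1$, and at $\beta=1$ they equal $f^0$, $g^0$ and $v$.
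\end{theorem}

\begin{proof}
Lemma \ref{structure} shows that (iii) implies (ii), and clearly (ii) implies (i).

Assume (i), and suppose some $M_s$ is neither zero nor completely mixed. Put $d_1=\dim\ker M_s\tr$ and $d_2=\dim\ker M_s$. By Lemma \ref{bias}, $\max(d_1,d_2)\ge2$. Passing to the mirror image if necessary, assume $d_1\ge d_2$. Let $Z$ index the zero columns of $M_s$. As $M_s\ne0$, the vectors $g^0(s)$ and $e_j$ $(j\in Z)$ are linearly independent elements of $\ker M_s$. So $|Z|<d_2\le d_1$.

Let $P$ be the convex set of probability vectors $x\in\ker M_s\tr$ with $x\tr A_s(h^0)e_j\ge0$ for all $j\in Z$. It contains $f^0(s)$, so its positive elements are dense in it. For positive $x\in P$, Lemma \ref{test}(b),(c) gives $f^0[s{:}x]\in O_1$. By (i), this holds for all $x\in P$. But $P$ contains a vector with a zero coordinate, by Lemma \ref{count}. This contradiction proves (iii).

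Now assume the three conditions. We solve \eqref{shap} near $\mu=0$ by the analytic implicit function theorem. Put $Q=Q(f^0,g^0)$ and take $h$ as in Lemma \ref{structure}.

Let $C$ be a closed class and fix $s_C\in C$. For unknowns $\rho\in\R$ and $k\in\R^C$ with $k(s_C)=0$, consider the $|C|$ equations
\begin{equation}\label{rec}
\val[R(s)+D_s(k)]-\rho-\mu k(s)=0\qquad(s\in C).
\end{equation}
At $\mu=0$ they have the solution $\rho=v(s_C)$, $k=h|_C-h(s_C)\one$. There the matrices are completely mixed, with optimal strategies $f^0(s),g^0(s)$. So the equations are analytic nearby. By \eqref{deriv}, their derivative in the unknowns is $(\dot\rho,\dot k)\mapsto(Q_{CC}-I)\dot k-\dot\rho\one$. If this vector vanishes, multiplication by the invariant distribution of $Q_{CC}$ gives $\dot\rho=0$. Then $\dot k$ is constant by irreducibility, and so it is zero. Hence \eqref{rec} has an analytic solution $\rho(\mu),k(\mu)$ near $\mu=0$. On $C$, put $w=\rho\one+\mu k$.

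Let $H$ be the set of transient states. With $w$ now given on the closed classes, consider the equations
\begin{equation}\label{trans}
\val[\mu R(s)+D_s(w)]-\mu w(s)=0\qquad(s\in H)
\end{equation}
in the unknown $w|_H$. At $\mu=0$ they have the solution $v|_H$. There the matrices are the $M_s$, which are completely mixed by (iii) and Lemma \ref{structure}(b). The derivative in the unknown is $Q_{HH}-I$, which is invertible. So \eqref{trans} also has an analytic solution near $\mu=0$.

For small $\mu>0$, the vector $w/\mu$ solves \eqref{shap}. Thus $w=\mu u_\beta=(1-\beta)v_\beta$. Up to a positive factor and an additive constant, the matrices in \eqref{rec} and \eqref{trans} are the Shapley matrices. They are analytic in $\mu$ and completely mixed at $\mu=0$. Hence they are completely mixed for small $\mu$, and their optimal strategies are analytic in $\mu$. Result \ref{rshap} finishes the proof.
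\end{proof}

Unlike a matrix game, a completely mixed stochastic game need not have square matrices (Example \ref{nonsquare}). The following bound takes the place of squareness.

\begin{proposition}\label{size}
In a completely mixed game $\Gamma$, every nontrivial state $s$ satisfies
\[
\max(m_s,n_s)\le2\min(m_s,n_s)-2.
\]
\end{proposition}

\begin{proof}
Write $m=m_s$ and $n=n_s$. Up to mirror image, we must exclude $m\ge\max(2,2n-1)$. Suppose this inequality holds. Since $M_sg^0(s)=0$,
\[
d:=\dim\ker M_s\tr\ge m-n+1\ge\max(2,n).
\]
Let $X$ be the polytope of probability vectors in $\ker M_s\tr$. If $x\in X$ and $x\tr A_s(h^0)\ge0$, then $f^0[s{:}x]$ is optimal, so $x$ is positive. Lemma \ref{count} therefore gives $n\ge d$. It follows that $d=n\ge2$ and $\rank M_s=n-1$. So $\ker M_s$ is spanned by $g^0(s)$, and $M_s$ has no zero column.

The polytope $X$ contains the positive vector $f^0(s)$. Hence it has dimension $n-1\ge1$ and at least $n$ facets. For a facet $F$, let $I_F$ be the nonempty set of coordinates that vanish on $F$. Each set $\{x\in X:x_i=0\}$ is a proper face, so it contains at most one facet. Thus the sets $I_F$ are pairwise disjoint.

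Take $x$ in the relative interior of $F$. Its zero coordinates are exactly those in $I_F$. The strategy $f=f^0[s{:}x]$ is not completely mixed, so it is not optimal. By Lemma \ref{test}(b), some pair $(s,j)$ at this state is $f$-recurrent. By Lemma \ref{test}(c), column $j$ of $M_s$ is supported in $I_F$. We have found $n$ nonzero columns with disjoint supports, contradicting $\rank M_s=n-1$.
\end{proof}

In many games the conditions of Theorem \ref{main} need no checking.

\begin{theorem}\label{classes}
Let $\Gamma$ be completely mixed. Suppose each state $s$ has at least one of the following properties, which may vary with the state:
\begin{enumerate}
\item[(a)] $s$ is additive;
\item[(b)] one of the players has at most two actions in $s$;
\item[(c)] all states $t$ with $s\to t$ have the same value;
\item[(d)] only one closed class can be reached from $s$.
\end{enumerate}
Then all conditions and conclusions of Theorem \ref{main} hold. In particular, if a completely mixed game has switching control, or has a value independent of the state, then $\Gamma_\beta$ is completely mixed for $\beta$ close to $1$.
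\end{theorem}

\begin{proof}
We check condition (iii), using Lemma \ref{bias}. In case (a), $M_s(i,j)=a_i+b_j$ for some vectors $a,b$. The equation $M_sg^0(s)=0$ makes $a$ constant, and then $f^0(s)\tr M_s=0$ gives $M_s=0$. In case (b), Proposition \ref{size} shows that $s$ has size $1\times1$ or $2\times2$. If $M_s\ne0$, its two kernels are the lines spanned by $f^0(s)$ and $g^0(s)$, so it is completely mixed. In case (c), $M_s$ is a constant matrix of value zero. Finally, (d) implies (c), because $v=Q^*(f^0,g^0)v$ and $v$ is constant on each closed class.
\end{proof}

The other half of the switching control problem now follows from the matrix argument of \cite{dpr,bkp}, which we repeat for completeness.

\begin{corollary}\label{symmetric}
Let $\Gamma$ be a completely mixed switching control game. Then every symmetric payoff matrix $R(s)$ is a completely mixed matrix game.
\end{corollary}

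\begin{proof}
Up to mirror image, player 2 controls $s$. By Theorem \ref{classes}, some Shapley matrix $R_\beta(s)=R(s)+\one b\tr$ is completely mixed. Let $x,y$ be its optimal strategies. Then $R(s)y=c\one$ for some $c$. By symmetry, $y$ is optimal for both players in $R(s)$. By Result \ref{rkap}(a) and symmetry, any optimal strategy $y'$ of either player in $R(s)$ satisfies $R(s)y'=c\one$. So $R_\beta(s)y'$ is a constant vector. Multiplying by $x\tr$ shows that the constant is $\val R_\beta(s)$. Hence $y'$ is optimal in $R_\beta(s)$, and $y'=y$.
\end{proof}

We now show that the theorem of \cite{dpr} is false for general transitions. The next two games have a single nonabsorbing state $s$. An entry $z^*$ means that the reward is $z$ and play moves to a trivial absorbing state with reward $z$. An entry without a star is a reward after which play stays in $s$.

\begin{example}\label{square}
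Let $n\ge3$. Put $b=(2,-1,0,\dots,0)\tr\in\R^{n-1}$, and let $L=(n-1)I-J$ have order $n-1$. Consider the game
\[
\begin{bmatrix}0^*&b\tr\\-b&L^*\end{bmatrix},
\qquad\text{which for $n=3$ is}\qquad
\begin{bmatrix}0^*&2&-1\\-2&1^*&-1^*\\1&-1^*&1^*\end{bmatrix}.
\]
Let $x_p=(1-p,\frac p{n-1},\dots,\frac p{n-1})\tr$. If either player uses $x_p$ with $0<p<1$, then against every opposing action absorption has positive probability and conditional mean zero. So $v(s)=0$, and these strategies are optimal. The matrix $M_s$ is block diagonal with blocks $0$ and $L$. By Lemma \ref{test}(a), every optimal strategy is therefore some $x_p$ with $0\le p\le1$.

For player 1, $x_0$ yields $-1$ against column 3, and $x_1$ yields $-1/(n-1)$ against column 1. For player 2, $x_0$ concedes $1$ against row 3, and $x_1$ concedes $1/(n-1)$ against row 1. Thus $O_1=O_2=\{x_p:0<p<1\}$, and $\Gamma$ is completely mixed.

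Fix $\beta\in[0,1)$ and put $w=(1-\beta)v_\beta(s)$. The matrix $B=(1-\beta)R_\beta(s)-wJ$ has value zero. It has the entry $z-w$ in place of $z^*$, and $(1-\beta)(z-w)$ in place of an unstarred $z$. Suppose both players have positive optimal strategies $\xi,\eta$ in $B$. Then $\xi\tr B=0$ and $B\eta=0$. Summing coordinates $2,\dots,n$ of these two equations gives
\[
(1-\beta)\xi_1=(n-1)(1-\beta\xi_1)\,w,\qquad -(1-\beta)\eta_1=(n-1)(1-\beta\eta_1)\,w.
\]
The first makes $w$ positive and the second makes it negative. So $\Gamma_\beta$ is not completely mixed for any $\beta$.
\end{example}

\begin{example}\label{nonsquare}
Let $3\le m<n\le2m-2$. Split $n$ columns into $n-m+1$ blocks of at least two consecutive columns each. This is possible because $n\le 2m-2$. For each two adjacent columns in the same block, form a row with $1^*,-1^*$ in these columns and an unstarred $1$ elsewhere. This gives $m-1$ rows. Add a last row, entirely starred, so that the starred entries of each column sum to zero. The smallest case is
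\[
\begin{bmatrix}1^*&-1^*&1&1\\1&1&1^*&-1^*\\-1^*&1^*&-1^*&1^*\end{bmatrix}.
\]
Every row and every column has starred entries, and they sum to zero. So $v(s)=0$ and both uniform strategies are optimal. The matrix $M_s$ consists of the starred entries, with zeros elsewhere. Its rank is $m-1$, so the uniform strategy is the only optimal strategy of player 1.

An optimal strategy of player 2 lies in $\ker M_s$, so it is constant on each block. If it vanished on a block, a row formed from that block would earn $1$ forever. So $\Gamma$ is completely mixed. No $\Gamma_\beta$ is completely mixed, because $R_\beta(s)$ is not square. Note that $O_1$ is closed here, so condition (i) of Theorem \ref{main} cannot be reduced to one of the two sets.
\end{example}

\begin{theorem}\label{sharp}
There is a completely mixed undiscounted game with a state of size $m\times n$ if and only if $m=n=1$ or $\max(m,n)\le2\min(m,n)-2$. For each such size with $\min(m,n)\ge3$, there is a completely mixed game, consisting of one $m\times n$ state and two trivial absorbing states, for which no $\Gamma_\beta$ with $0\le\beta<1$ is completely mixed.
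\end{theorem}

\begin{proof}
Necessity is Proposition \ref{size}. The sizes $1\times1$ and $2\times2$ occur in repeated matrix games. Examples \ref{square} and \ref{nonsquare} and their mirror images cover all other sizes. To use only two absorbing states, give these the rewards $\pm c$ with $c$ large, and let each entry $z^*$ lead to a lottery between them with mean $z$. This changes no expected daily reward.
\end{proof}

So in Theorem \ref{classes}, ``two actions'' cannot be replaced by three, and ``one closed class'' cannot be replaced by two.

\section{CM-I games}\label{onesided}

We no longer assume that $\Gamma$ is completely mixed. In general, a limit of discounted optimal strategies need not be optimal in $\Gamma$. The next theorem shows that it is optimal if the player's optimal strategies in $\Gamma$ exist and stay away from the boundary. This holds whenever $\Gamma$ is CM-I and $O_1$ is closed, for instance when $O_1$ consists of one completely mixed strategy.

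\begin{theorem}\label{limit}
Let $\Gamma$ be a finite undiscounted zero-sum stochastic game with arbitrary transitions. Suppose $O_1\ne\emptyset$, and there is a $\delta>0$ with $f_i(s)\ge\delta$ for all $f\in O_1$ and all $s,i$. Then every limit point, as $\beta\uparrow1$, of optimal strategies of player 1 in $\Gamma_\beta$ belongs to $O_1$. Consequently $\Gamma_\beta$ is CM-I for all $\beta$ close to $1$. For these $\beta$, it is completely mixed if and only if $m_s=n_s$ for all $s$.
\end{theorem}

\begin{proof}
Fix $f^0\in O_1$ with certificate $h^0$. Let $K_s$ be the set of $j$ such that $(s,j)$ is $f^0$-recurrent. Recurrence depends only on supports, so every completely mixed strategy has these same recurrent pairs. For $h\in\R^S$, let $P_s(h)$ be the convex set of probability vectors $x$ with
\[
x\tr M_s\ge0,\qquad x\tr A_s(h)e_j\ge0\quad(j\in K_s).
\]
Put $\mathcal H=\{h:P_s(h)\ne\emptyset\text{ for all }s\}$.

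\emph{Step 1: if $h\in\mathcal H$, then $\prod_sP_s(h)\subset O_1$.}
The set $\mathcal H$ is stable under adding constants. It is also stable under the coordinatewise maximum $\vee$, because $A_s(h\vee h')\ge A_s(h)$ whenever $h(s)\ge h'(s)$. For $h,h'\in\mathcal H$, the path $c\mapsto h\vee(h'+c\one)$ joins $h$ to a translate of $h'$ inside $\mathcal H$. So $\mathcal H$ is connected.

Let $\mathcal H'$ consist of those $h\in\mathcal H$ for which every $P_s(h)$ contains a positive vector. It contains $h^0$. If $h\in\mathcal H'$, the completely mixed elements of $\prod_sP_s(h)$ are dense in this product. They are optimal by Lemma \ref{test}(b), so all their coordinates are at least $\delta$. The same bound then holds on the whole product. Hence all its elements are completely mixed, and so optimal.

It remains to show that $\mathcal H'=\mathcal H$. Let $h^k\to h$ in $\mathcal H$. Limit points of elements of $P_s(h^k)$ lie in $P_s(h)$. If all $h^k$ are in $\mathcal H'$, these limit points have all coordinates at least $\delta$, so $h\in\mathcal H'$. If no $h^k$ is in $\mathcal H'$, then along a subsequence we find, for a fixed $s$, elements of $P_s(h^k)$ with a fixed zero coordinate. So $P_s(h)$ contains a vector with a zero coordinate, and $h\notin\mathcal H'$ by the previous paragraph. Thus $\mathcal H'$ is closed and open in $\mathcal H$, and Step 1 follows.

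\emph{Step 2: passing to the limit.}
Draw an \emph{arc} from $s$ to $t$ if $q(t|s,i,j)>0$ for some $i$ and some $j\in K_s$. Such an arc lies in a recurrent class of some $Q(f^0,g)$, and all transitions in that class are arcs. So every arc lies on a cycle, and no arc joins two different strongly connected components. (This is the usual decomposition of the decision process of player 2; compare \cite{rv}.) Let $E(s)$ be the component of $s$.

Let $\beta_k\uparrow1$, let $f^k$ be optimal in $\Gamma_{\beta_k}$ for $k\ge1$, and suppose $f^k\to f^*$. By \eqref{lim}, there are $\varepsilon_k\to0$ with $f^k(s)\tr A_s(u_{\beta_k})e_j\ge-\varepsilon_k$ for all $s,j$, and $f^*(s)\tr M_s\ge0$ for all $s$. Put
\[
z^k(s)=(u_{\beta_k}-h^0)(s)-\max_{t\in E(s)}(u_{\beta_k}-h^0)(t)\le0.
\]
Since no arc leaves $E(s)$, for $j\in K_s$ we have
\begin{equation}\label{ineq}
f^k(s)\tr A_s(h^0)e_j+\sum_{i,t}f^k_i(s)\,q(t|s,i,j)\,z^k(t)-z^k(s)\ge-\varepsilon_k.
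\end{equation}
Pass to a subsequence along which $z^k\to z\in[-\infty,0]^S$. The set $B=\{s:z(s)>-\infty\}$ meets every component. Choose $c$ with $z\ge-c$ on $B$, and put $\bar z=z\vee(-c\one)$ and $h=h^0+\bar z$.

If $s\notin B$, then $\bar z$ is minimal at $s$. So $A_s(h)\ge A_s(h^0)$ and $f^0(s)\in P_s(h)$. If $s\in B$, replace $z^k(t)$ in the sum in \eqref{ineq} by $\max(z^k(t),-c)$, which preserves the inequality. Letting $k\to\infty$ gives $f^*(s)\in P_s(h)$. So $h\in\mathcal H$, and by Step 1, $f^*(s)$ is positive for $s\in B$.

If an arc led from some $s\in B$ to a state outside $B$, the left side of \eqref{ineq} would now tend to $-\infty$ for some $j\in K_s$. So no arc leaves $B$. As $B$ meets every component, $B=S$. Hence $f^*\in\prod_sP_s(h)\subset O_1$.

By compactness, for $\beta$ close to $1$ every optimal strategy of player 1 in $\Gamma_\beta$ has all coordinates at least $\delta/2$. The last assertion follows from Results \ref{rkap} and \ref{rshap}.
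\end{proof}

\begin{example}
The game
\[
\begin{bmatrix}1^*&0\\0^*&1\end{bmatrix}
\]
is the Big Match \cite{bf} with the players interchanged. Its value is $\frac12$. The only optimal strategy of player 1 is $(\frac12,\frac12)$, and player 2 has none. So Theorem \ref{limit} covers games that have no optimal pair at all.
\end{example}

For additive transitions and square matrices, the uniform bound $\delta$ need not be assumed, and complete mixing passes to the second player in $\Gamma$ itself. The idea in Step 2 below, of obtaining a fixed point from a bound on oscillations, comes from nonlinear Perron--Frobenius theory \cite{gg}.

\begin{theorem}\label{cmone}
Suppose every state is additive and $m_s=n_s$ for all $s$. If $\Gamma$ is CM-I, then $\Gamma$ is completely mixed, and all conclusions of Theorem \ref{main} hold.
\end{theorem}

\begin{proof}
Fix $f^0\in O_1$ with certificate $h^0$.

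\emph{Step 1: every $M_s$ is zero and every transient state is trivial.}
We have $M_s(i,j)=a_i+b_j$. The positive vector $f^0(s)$ is optimal in $M_s$, so no row is strictly dominated. Hence all rows equal $f^0(s)\tr M_s\ge0$. In particular every strategy $f$ satisfies $f(s)\tr M_s\ge0$ for all $s$. If $s$ is trivial, $M_s=0$ because $\val M_s=0$.

Let $s$ be nontrivial, and let $U$ be the set of $j$ such that $(s,j)$ is $f$-recurrent for some $f$. If a probability vector $x$ satisfies $x\tr A_s(h^0)e_j\ge0$ for all $j\in U$, then $f^0[s{:}x]\in O_1$, so $x$ is positive. Lemma \ref{count} gives $|U|\ge m_s=n_s$, so $U$ contains every column. By Lemma \ref{test}(c), every column of $M_s$ has a zero entry. As the rows are equal, $M_s=0$.

Suppose there are nontrivial transient states. Take a shortest path $s\to s_1\to\dots\to s_k$ from the set of these states to a closed class. Its intermediate states are trivial. By additivity, $q(s_1|s,i,j)$ is positive on a whole column or on a whole row. In the first case, Lemma \ref{test}(d) shows that this column is not in $U$, which is impossible. In the second case, let $i$ be the row and put $f=f^0[s{:}e_i]$. By Lemma \ref{test}(d), no pair at $s$ is $f$-recurrent. So $f\in O_1$ by Lemma \ref{test}(b), contradicting CM-I. This proves Step 1.

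It follows that every recurrent class of every $Q(f,g)$ lies inside a closed class. Suppose $h$ satisfies $\val A_s(h)\ge0$ on the closed classes. By Lemma \ref{test}(b), any choice of optimal strategies of player 1 in these matrix games gives an element of $O_1$. So by Result \ref{rkap}(b), these matrix games are completely mixed.

\emph{Step 2: there is an $h$ with $\val A_s(h)=0$ on the closed classes.}
The sequence $h^k=T^kh^0$ is nondecreasing, so $\val A_s(h^k)\ge0$ for all $s$. Fix a closed class $C$ and put $c=\max r-\min r$. For $s\in C$, write the entries of $D_s(h^k)$ as $a_i+b_j$. The completely mixed game $A_s(h^k)$ has no strictly dominated row or column. Hence $|a_i-a_{i'}|\le c$ and $|b_j-b_{j'}|\le c$ for all $i,i',j,j'$. It also has a nonnegative entry, so some entry of $D_s(h^k)$ is at least $-c$. Therefore all entries of $D_s(h^k)$ are at least $-3c$.

Let $p$ be the least positive transition probability, and put $\omega(s)=\max_Ch^k-h^k(s)\ge0$ for $s\in C$. The bound just obtained gives $p\,\omega(t)\le\omega(s)+3c$ whenever $s\to t$. Following arrows from a state with $\omega=0$, we see that $\max_Ch^k-\min_Ch^k$ is bounded independently of $k$.

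Suppose $h^k$ were unbounded on $C$. Then $h^l\ge h^0+\one$ on $C$ for some $l$. Since $C$ is closed, $h^{kl}\ge h^0+k\one$ on $C$ for all $k$. On the other hand, by \eqref{lim} there is a $\beta$ with $Tu_\beta\le u_\beta+\frac1{2l}\one$. Choosing $c'$ with $h^0\le u_\beta+c'\one$, we get $h^{kl}\le u_\beta+(c'+k/2)\one$ for all $k$, a contradiction. So $h^k$ converges on each closed class. Its limit, extended arbitrarily to $S$, is the required $h$.

\emph{Step 3: player 2 has one optimal strategy, and it is completely mixed.}
On the closed classes, let $f(s),g(s)$ be the optimal strategies of the completely mixed games $A_s(h)$. The mirror image of Lemma \ref{test}(b) gives $g\in O_2$. Let $g'\in O_2$ have certificate $h'$, so that $A_s(h')g'(s)\le0$ for all $s$. Let $C$ be a closed class, and let $E\subset C$ be a recurrent class of $Q(f,g')$. Since $f(s)\tr A_s(h)=0$ on $C$, we have $Q(f,g')(h'-h)\le h'-h$ on $E$. So $h'-h$ is constant on $E$.

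As $f$ is completely mixed, no row can lead out of $E$ against $g'$. Therefore $A_s(h)g'(s)=A_s(h')g'(s)\le0$ for $s\in E$, which forces $g'=g$ on $E$. Now both $f$ and $g'$ are positive on $E$, so no arrow leaves $E$, and $E=C$. Thus $g'=g$, and $\Gamma$ is completely mixed. Theorem \ref{classes}(a) gives the rest.
\end{proof}

\section{Open problem}

The conditions of Theorem \ref{main} are sufficient for $\Gamma_\beta$ to be completely mixed near $\beta=1$, and Theorem \ref{sharp} shows that they cannot be omitted. We do not claim that they are necessary for an individual game. By Theorem \ref{limit} and its mirror image, the completely mixed games that remain undecided have square payoff matrices, and neither $O_1$ nor $O_2$ is closed. Example \ref{square} is of this kind. Is there a criterion, in terms of $M_s$ and $A_s(h)$, that decides which of these games have completely mixed discounted games for $\beta$ close to $1$?

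\end{document}
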